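# Boltzmann Misses Nash: The Critical Temperature of Routing under Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boltzmann routing finds a network's strict, non-mixing optimum from noisy prices, provided that its inverse temperature $\eta$ is small enough. We ask whether this proviso is needed and where it takes effect. We show that the scheme converges almost surely in every network whenever $\eta\le\eta_c=\min_\alpha 2\mu_\alpha/v_\alpha$, where $\mu_\alpha$ is the price margin of a non-optimal path and $v_\alpha$ is the variance rate of that margin. The constant $2$ is sharp, and the failure beyond it can be total. Arbitrarily close to the threshold, there are optical networks in which, with probability arbitrarily close to $1$, every optimal path is abandoned and power consumption converges to its *maximum*. We also identify the price functions and route structures that are safe at every temperature: they are exactly the affine prices, and the path sets in which adjacent paths differ in at most two congestible links.

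**Index Terms:** Boltzmann routing; capacity constraints; critical temperature; fluctuations; optical networks; Nash equilibrium.

## I. Introduction

Energy-aware networks steer traffic towards their most efficient facilities, which then operate close to capacity. The signals that guide this traffic, from load measurements to electricity prices, fluctuate constantly. A distributed routing scheme must therefore cope with noise and capacity limits at the same time.

Mertikopoulos, Moustakas and Tzanakaki [1] proposed *Boltzmann routing* for this purpose. Each link charges its marginal consumption, or a steep penalty if it is overloaded, and traffic is split according to a Boltzmann distribution on the paths' cumulative prices. Their Theorem 3 states that a strict optimum is reached almost surely at any noise level, if the inverse temperature $\eta$ is sufficiently small. However, multiplying all volatilities by $a$ has the same effect as multiplying $\eta$ by $a^2$, up to a rescaling of time and scores. For a scheme with a given $\eta$, this is therefore a small-noise guarantee.

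This leads to our question: *can zero-mean noise keep Boltzmann routing away from a strict optimum forever, and if so, how much noise does it take?* One might expect that it cannot, since the objective is convex, the optimum is unique, and the accumulated noise grows sublinearly.

The existing guarantees do not decide the matter. Strict equilibria are *locally* stable at every noise level, but the global convergence result of [2] requires slow learning. The same holds for sharp minima under stochastic mirror descent [3], while the constant step-size guarantee of [4] is local and requires a small step. Recent work also covers finite games [5], recurrence in monotone games [6] and heavy-tailed noise [7]. On the negative side, strong noise can stabilize non-equilibrium states under myopic imitation, but that effect disappears when agents use cumulative payoffs [8], [9], as they do here. Large steps can also destabilize routing in discrete time [10], [11], through an overshooting mechanism that is absent in continuous time. To our knowledge, neither a sharp threshold nor an example of failure was known for the present problem.

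We find the sharp threshold (Theorems 1 and 2) and characterize the prices and route structures for which there is none (Theorems 3 and 4). The failure comes from the capacity penalties. They keep traffic spread over many noisy detours, and a diversified collection of detours can outgrow the optimal path even though each one alone would die out. This effect is known as excess growth in portfolio theory [12] and as persistence in sink habitats in ecology [13]. We show that marginal-cost prices of a convex program can produce it, with asymptotically no loss. Our characterizations resemble those for weighted atomic games, where matroids [14] and affine costs [15] govern the existence of pure equilibria and exact potentials, respectively.

### Paper outline

Section II describes the model and Section III states the results. All proofs are given in the appendices.

## II. System Model and Problem Formulation

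### A. Networks and prices

We use the model of [1]. A finite graph has link set $\mathcal E$, and each source $s$ splits traffic of rate $\varrho_s>0$ over a prescribed set $\mathcal A_s$ of simple paths. A state $x\in\mathcal X$ lists the path flows and induces the loads $w_e=\sum_{\alpha\ni e}x_\alpha$. Each link has a nondecreasing price $\pi_e:\mathbb R_+\to\mathbb R_+$, its marginal cost. The optimum states minimize the convex function $\sum_e\int_0^{w_e}\pi_e$, and they coincide with the Nash equilibria.

An *optical network* has power consumption $C_0(x)=\sum_e(A_e+B_ew_e)$ and capacities $L_e$. The capacities are enforced by the $\varepsilon$-relaxation of [1], whose prices are
$$
\pi_e(w)=B_e\quad\text{if }w\le L_e,\qquad \pi_e(w)=1/\varepsilon\quad\text{if }w>L_e. \tag{1}
$$

### B. Boltzmann routing

Fix $\eta>0$, volatilities $\sigma_e>0$ and independent Wiener processes $W_e$. In terms of link scores $U_e$, stochastic Boltzmann routing is
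$$
dU_e=\pi_e(w_e)\,dt+\sigma_e\,dW_e,\qquad Y_\alpha=\sum_{e\in\alpha}U_e,\qquad X_\alpha=\frac{\varrho_s\,e^{-\eta Y_\alpha}}{\sum_{\beta\in\mathcal A_s}e^{-\eta Y_\beta}}, \tag{SBR}
$$
where $\alpha\in\mathcal A_s$ and $w$ is the load induced by $X$. An *initial condition* is a vector $U(0)\in\mathbb R^{\mathcal E}$. The uniform initialization of [1] is $U(0)=0$.

An SDE with bounded measurable drift and constant invertible diffusion matrix has a unique strong solution [16]. Hence (SBR) defines a Markov process, even for the discontinuous prices (1). By Girsanov's theorem, the law of $U(1)$ is equivalent to Lebesgue measure.

### C. Strict optima and traps

The following assumption is in force throughout, and all our examples satisfy it.

**Assumption 1.** There is a state $x^*$, with loads $w^*$ and prices $\pi_e^*=\pi_e(w_e^*)$, in which each source uses a single path $\alpha_s^*$ that is strictly cheaper than its other paths. Each $\pi_e$ is continuous at $w_e^*$.

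We call the other paths *detours*. For $\alpha\in\mathcal A_s$, let $\mathbf 1_\alpha$ be its link incidence vector and set
$$
z_\alpha=\mathbf 1_\alpha-\mathbf 1_{\alpha_s^*},\qquad \mu_\alpha=\langle\pi^*,z_\alpha\rangle,\qquad v_\alpha=\sum_e\sigma_e^2z_{\alpha e}^2 .
$$
The *critical inverse temperature* is
$$
\eta_c=\min_{\alpha\text{ a detour}}\frac{2\mu_\alpha}{v_\alpha}. \tag{2}
$$
In an optical network with $L_e>w_e^*$ for all $e$, it depends neither on the capacities nor on $\varepsilon$.

**Definition 1.** A network has a *trap* at $\eta$ if, from every initial condition, $\min_sX_{\alpha_s^*}(t)\to0$ with positive probability.

## III. Convergence Analysis

### A. The critical temperature

We begin with the convergence guarantee.

**Theorem 1.** *If $\eta\le\eta_c$, then $X(t)\to x^*$ almost surely from every initial condition. Moreover, for every detour $\alpha$,*
$$
\lim_{t\to\infty}t^{-1}\log X_\alpha(t)=-\eta\mu_\alpha\qquad\text{(a.s.).} \tag{3}
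$$

The proof (Appendix B) uses the Kullback–Leibler divergence, as in [1], [2], and bounds its Itô correction by the traffic on the detours. Our main result is that this bound cannot be improved.

**Theorem 2.** *Let $\lambda>1$.*

*(a) There is a graph with paths, rates, volatilities and affine power consumption $C_0$, having a strict optimum $x^*$, with the following property. For every $\eta\ge\lambda\eta_c$, every initial condition and every $\delta>0$, there are capacities $L_e>w_e^*$ such that, for all sufficiently small $\varepsilon$,*
$$
\mathbb P\big(X_{\alpha_s^*}(t)\to0\text{ exponentially fast for every source }s\big)\ge1-\delta .
$$
*On this event, $C_0(X(t))\to\max_{\mathcal X}C_0$. The ratio $\max C_0/\min C_0$ can be made as large as desired.*

*(b) There is an optical network with only two sources that has a trap at $\eta=\lambda\eta_c$.*

The initial state in (a) may be arbitrarily close to $x^*$. This is consistent with the local stability results of [1], [2], because the capacities are chosen after the initial condition. Thus, above the threshold, the safe neighborhood of $x^*$ can shrink to nothing with the spare capacity. At or below the threshold, spare capacity plays no role.

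The proof is in Appendix C, and its intuition is as follows. With prices frozen at $\pi^*$, the ratio $X_\alpha/X_{\alpha_s^*}$ is a geometric Brownian motion. It decays almost surely, but its mean grows precisely when $\eta>2\mu_\alpha/v_\alpha$. We arrange the optimal paths as the columns of a grid and the detours as its rows. Whenever noise makes a row too popular, its links overload and it is pushed back. Every column crosses that row, however, so the penalty costs the optimal paths about as much as it costs the average detour. The detours are thus rebalanced almost for free, and their total weight grows at nearly the rate of its mean.

### B. Networks that converge at every temperature

Designate some links as *congestible*, and require all other links to have constant prices.

**Definition 2.** Two paths of a source are *adjacent* if they are its only two cheapest paths under some vector of positive link prices. The source has the *two-link property* if the symmetric difference of any two adjacent paths contains at most two congestible links.

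This property holds in any anycast network in which only the data centers are congestible, whatever the topology. It also holds for a source that chooses freely among parallel links at each of several successive stages.

**Theorem 3.** *The conclusions of Theorem 1 hold for every $\eta>0$ in each of the following cases:*

*(a) only one source has more than one path;*

*(b) all prices are affine;*

*(c) every source has the two-link property.*

The proof (Appendix D) is pathwise, and uses only that the accumulated noise is $o(t)$. Case (a) is an instance of the extinction of dominated strategies [9]. Theorem 2(b) shows that it does not extend to two sources. The other two cases are also best possible.

**Theorem 4.** *(a) Let $g:\mathbb R_+\to\mathbb R_+$ be continuous, nondecreasing and not affine. There is a network, each of whose prices is either $g$ or a constant, that has a trap at all sufficiently large $\eta$.*

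*(b) Consider any source, with a given path set and given congestible links, that lacks the two-link property. One can add non-congestible links and a second source that has the property, and choose rates, prices and volatilities, so that the network has a trap at some $\eta$.*

The proof is in Appendix E. The smallest instance of the construction in (b) has two sources, five paths and three congestible links.

## IV. Conclusions and Perspectives

The condition $\eta v_\alpha\le2\mu_\alpha$ guarantees that Boltzmann routing reaches a strict optimum, and no larger constant does. Beyond it, the penalties meant to protect a network's capacity can drive all its traffic onto the most power-hungry paths. Affine prices or the two-link property rule this out at every temperature.

The value $\eta_c$ is sharp as a guarantee over all networks. We have not determined the transition point of each individual network. It also remains to find the corresponding threshold for the extinction of unused paths when the optimum mixes.

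## Appendix A: Preliminary Results

Write $\Delta_e=\pi_e(w_e)-\pi_e^*$, and let
$$
\mathcal L_0=\sum_e\pi_e^*\partial_e+\frac12\sum_e\sigma_e^2\partial_e^2
$$
be the generator with frozen prices. For a smooth Lipschitz function $G$ on $\mathbb R^{\mathcal E}$, Itô's formula gives
$$
dG(U)=\big[\mathcal L_0G+\langle\Delta,\nabla G\rangle\big]dt+dM,\qquad d[M]\le\Sigma\,dt, \tag{A.1}
$$
where $M$ is a martingale with $M(0)=0$ and $\Sigma=\sup\sum_e\sigma_e^2(\partial_eG)^2$. We call the bracket the *drift* of $G$.

The rescaled Kullback–Leibler divergence from $x^*$ is
$$
F(u)=\sum_s\frac{\varrho_s}{\eta}\log\sum_{\alpha\in\mathcal A_s}e^{-\eta\langle u,z_\alpha\rangle}=\sum_s\frac{\varrho_s}{\eta}\log\frac{\varrho_s}{x_{\alpha_s^*}},
$$
where $x$ is the state induced by the scores $u$. Thus $F\to0$ if and only if $x\to x^*$, and $F\to\infty$ if and only if $\min_sx_{\alpha_s^*}\to0$. Let $q_{se}$ be the fraction of the traffic of $s$ that uses $e$. Since $w-w^*=\sum_\alpha x_\alpha z_\alpha$, differentiation gives
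$$
\nabla F=w^*-w,\qquad \mathcal L_0F=-\sum_\alpha\mu_\alpha x_\alpha+\frac\eta2\sum_{s,e}\varrho_s\sigma_e^2\,q_{se}(1-q_{se}). \tag{A.2}
$$
In particular, $\mathcal L_0F$ is a continuous function of $x$ that extends to all of $\mathcal X$.

**Lemma A.1.** *Let $\gamma,H>0$. With probability at least $1-e^{-\gamma H/\Sigma}$, the martingale in (A.1) satisfies $M(t)>-H-\gamma t/2$ for all $t$. If the drift of $G$ is at least $\gamma$ on $\{G\ge r\}$ and $G(U(0))\ge r+H$, then on this event $G(U(t))>r+\gamma t/2$ for all $t$.*

*Proof.* The process $\exp(-\gamma M/\Sigma-\gamma^2t/(2\Sigma))$ is a nonnegative supermartingale, and the first claim is its maximal inequality. On that event, (A.1) gives the stated lower bound up to and including the first time that $G=r$. That time is therefore infinite. ∎

By the Markov property and the equivalence of the law of $U(1)$ to Lebesgue measure, it suffices to verify Definition 1 on a nonempty open set of initial conditions.

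The next lemma is our main tool. It modifies a Lyapunov function so that penalties always increase it, while leaving its drift almost unchanged away from overloads. Fix a nonempty set $\mathcal E_0\subseteq\mathcal E$ with signs $\iota_e=\pm1$, and put
$$
\mathcal K=\{y\in\mathbb R^{\mathcal E}:\ \iota_ey_e\ge0\text{ on }\mathcal E_0,\ \ y_e=0\text{ elsewhere}\}.
$$

**Lemma A.2.** *Let $f$ be smooth and convex, with bounded derivatives of orders one to three. Let $\ell\le f$ be linear, with $\iota_e\partial_e\ell>0$ on $\mathcal E_0$. For every $\gamma>0$, there are $\zeta,K>0$ and a smooth convex Lipschitz function $G$, with $\ell\le G\le f+1$, such that for all $u\in\mathbb R^{\mathcal E}$ and $\Delta\in\mathcal K$:*

*(i) if $\|\Delta\|_\infty\ge K$, then $\mathcal L_0G(u)+\langle\Delta,\nabla G(u)\rangle\ge\gamma$;*

*(ii) if $\iota_e\partial_ef(u)\ge-\zeta$ on $\mathcal E_0$, then $\mathcal L_0G(u)+\langle\Delta,\nabla G(u)\rangle\ge\mathcal L_0f(u)-\gamma$.*

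*Proof.* Let $b=\min_{\mathcal E_0}\iota_e\partial_e\ell$. For $\nu\in(0,1)$, set $\zeta=\nu b/3$ and
$$
\hat f(u)=\inf_{y\in\mathcal K}\{f(u+y)+2\zeta\|y\|_1\}.
$$
Since $\ell(u+y)\ge\ell(u)$ for $y\in\mathcal K$, we have $\ell\le\hat f\le f$. The function $\hat f$ is convex and Lipschitz, and $\hat f(u+y)\ge\hat f(u)-2\zeta\|y\|_1$ for $y\in\mathcal K$. By convexity of $f$, we have $\hat f(u)=f(u)$ whenever $\iota_e\partial_ef(u)\ge-2\zeta$ on $\mathcal E_0$.

Let $\varphi$ be an even smooth probability density supported in the ball of radius $h$, and define
$$
G=(1-\nu)\,\hat f*\varphi+\nu\ell .
$$
Then $\ell\le G\le f+1$ for small $h$, and $\iota_e\partial_eG\ge-2\zeta+\nu b=\zeta$ on $\mathcal E_0$. Hence $\langle\Delta,\nabla G\rangle\ge\zeta\|\Delta\|_1$. Since $G$ is convex and Lipschitz, $\mathcal L_0G$ is bounded below. So (i) holds for large $K$.

The Hessian of $f$ is bounded. Hence, if $h$ is small enough given $\nu$, then $\hat f=f$ within distance $2h$ of every point $u$ as in (ii). At such points,
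$$
\mathcal L_0G=(1-\nu)(\mathcal L_0f)*\varphi+\nu\mathcal L_0\ell .
$$
The function $\mathcal L_0f$ is bounded and Lipschitz. Taking first $\nu$ and then $h$ small proves (ii). ∎

For $f=F$, this gives a criterion for traps.

**Proposition A.3.** *Let $P=\{x\in\mathcal X:\iota_e(w_e-w_e^*)\le0\text{ on }\mathcal E_0\}$. Suppose that some state satisfies all these inequalities strictly, and that $\mathcal L_0F>0$ at every $x\in P$ with $\min_sx_{\alpha_s^*}=0$.*

*Then there are $\gamma,\kappa,K,r>0$ and a smooth convex Lipschitz function $G\le F+1$, unbounded above, with the following property. On $\{G\ge r\}$, and for $\Delta\in\mathcal K$, we have $\mathcal L_0G+\langle\Delta,\nabla G\rangle\ge\gamma$ whenever*
$$
\|\Delta\|_\infty\ge K\qquad\text{or}\qquad \iota_e(w_e-w_e^*)\le2\kappa\ \text{ for all }e\in\mathcal E_0. \tag{A.3}
$$
*If all signs are positive, the optical network with slopes $B_e=\pi_e^*$, capacities $w_e^*+\kappa$ on $\mathcal E_0$ and unattainably large capacities elsewhere has a trap for all small $\varepsilon$.*

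*Proof.* By compactness, there are $\gamma,\kappa_0>0$ such that $\mathcal L_0F\ge2\gamma$ whenever $\min_sx_{\alpha_s^*}\le\kappa_0$ and $\iota_e(w_e-w_e^*)\le\kappa_0$ on $\mathcal E_0$.

Let $w^\circ$ be the load of the strictly feasible state. A log-sum-exp dominates every average of its arguments, so $\ell(u)=\langle u,w^*-w^\circ\rangle\le F(u)$. Apply Lemma A.2 to $F$ and $\ell$, and put $2\kappa=\min\{\kappa_0,\zeta\}$. Take $r$ so large that $F\ge r-1$ forces $\min_sx_{\alpha_s^*}\le\kappa_0$. The drift bound now follows from (A.2).

In the optical network, $\Delta\in\mathcal K$ and (A.3) hold in every state once $1/\varepsilon\ge K+\max_eB_e$. By Lemma A.1, $F\to\infty$ with positive probability from every point of $\{G>r\}$. ∎

## Appendix B: Convergence up to the Critical Value

*Proof of Theorem 1.* Put $p_\alpha=x_\alpha/\varrho_s$ for $\alpha\in\mathcal A_s$. For fixed $s$ and $e$, the nonzero numbers $z_{\alpha e}$, $\alpha\in\mathcal A_s$, all have the same sign. Therefore
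$$
q_{se}(1-q_{se})=\sum_{\alpha\in\mathcal A_s}p_\alpha z_{\alpha e}^2-\Big(\sum_{\alpha\in\mathcal A_s}p_\alpha z_{\alpha e}\Big)^2\le\sum_{\alpha\in\mathcal A_s}p_\alpha(1-p_\alpha)z_{\alpha e}^2 .
$$
Since prices are nondecreasing, $\langle\Delta,\nabla F\rangle\le0$. By (A.2) and $\eta v_\alpha\le2\mu_\alpha$, the drift of $F$ is at most
$$
-\sum_\alpha x_\alpha\Big[\mu_\alpha-\frac{\eta v_\alpha}2(1-p_\alpha)\Big]\le-\sum_\alpha\mu_\alpha x_\alpha p_\alpha .
$$
Thus $F(U(t))$ is a nonnegative supermartingale, so it converges almost surely. Also, $\int_0^\infty X_\alpha^2\,dt<\infty$ almost surely for every detour. The latter implies $X(t_n)\to x^*$ along some sequence $t_n\to\infty$. Hence the limit of $F$ is $0$, and $X(t)\to x^*$.

By continuity of the prices at $w^*$, we then have $U(t)/t\to\pi^*$, which gives (3). ∎

## Appendix C: Collapse beyond the Critical Value

We first describe the *grid network* with $m$ sources, each of rate $\varrho$, and $k$ rows. It has vertex-disjoint *crossing links* $e_{js}$, for $1\le j\le k$ and $1\le s\le m$.

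- *Column* $s$ runs from source $s$ through $e_{1s},\dots,e_{ks}$ to a data center.
- *Row* $j$ runs from a common hub through $e_{j1},\dots,e_{jm}$ to a data center.
- Each row and each column is completed by connecting links of its own, including its last link.
- Source $s$ may use column $s$, or take its own access link to the hub and follow any row.

All crossing links have the same price function. All other prices are constant over the attainable loads. They are chosen so that the columns form the strict optimum and all detours have the same margin $\mu$. Each row has the same total variance rate $\bar\sigma^2$.

Let $R_j$ be the score of row $j$. Let $T_s$ be the score of column $s$ minus that of the access link of $s$. Define
$$
\theta_j=\frac{e^{-\eta R_j}}{\sum_ie^{-\eta R_i}},\qquad V_s=T_s+\frac1\eta\log\sum_je^{-\eta R_j},\qquad a_s=\frac1{1+e^{-\eta V_s}} .
$$
Source $s$ sends a fraction $1-a_s$ of its traffic along its column and a fraction $a_s\theta_j$ along row $j$. Hence
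$$
w_{js}-w_{js}^*=\varrho\Big(\theta_j\sum_{s'}a_{s'}-a_s\Big). \tag{C.1}
$$
As functions of the link scores, set
$$
f=\frac1m\sum_sV_s,\qquad \ell=\frac1m\sum_sT_s-\frac1k\sum_jR_j\le f .
$$
The function $f$ has the convexity and regularity required in Lemma A.2, and
$$
\partial_{js}f=\frac1m-\theta_j,\qquad \partial_{js}\ell=\frac1m-\frac1k,\qquad \mathcal L_0\ell=-\mu,\qquad \mathcal L_0f=-\mu+\frac{\eta\bar\sigma^2}2\Big(1-\sum_j\theta_j^2\Big). \tag{C.2}
$$

**Lemma C.1.** *There is a continuous process $\Xi$, depending only on the noise, such that $\Xi(t)=o(t)$ almost surely and*
$$
\min_sV_s(t)\ge f(U(t))-\max_{s,s'}|V_s(0)-V_{s'}(0)|-\Xi(t).
$$

*Proof.* The difference $V_s-V_{s'}=T_s-T_{s'}$ has drift $\sum_j(\Delta_{js}-\Delta_{js'})$. Its martingale part $N_{ss'}$ is a fixed linear combination of the $W_e$. When $V_s>V_{s'}$, equation (C.1) gives $w_{js}<w_{js'}$ for all $j$, so the drift is nonpositive.

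Integrate from the last time at which $V_s\le V_{s'}$, or from $0$ if there is none. This gives
$$
V_s(t)-V_{s'}(t)\le|V_s(0)-V_{s'}(0)|+2\sup_{t'\le t}|N_{ss'}(t')| .
$$
Let $\Xi(t)$ be the maximum of the last term over $s,s'$. ∎

*Proof of Theorem 2(a).* Choose $m$ with $\lambda(1-2/m)>1$, and take $k=m+1$, $\varrho=1$ and $A_e=0$. Give the last link of each row volatility $1$ and the slope that makes $\mu=1$. Give every other link a small slope $B>0$ and a small volatility $\sigma>0$. All slopes are positive if $B$ is small, and $\bar\sigma^2\ge1$.

As $\sigma\to0$, we have $\eta_c\to2$. We can therefore fix $\sigma$ so that, for every $\eta\ge\lambda\eta_c$,
$$
2\gamma:=\frac\eta2\Big(1-\frac2m\Big)-1>0 .
$$
Fix such an $\eta$. Apply Lemma A.2 to $f$ and $\ell$, with $\mathcal E_0$ the crossing links and all signs positive. The resulting $G,\zeta,K$ do not depend on the capacities. Choose $H>0$ with $e^{-\gamma H/\Sigma}\le\delta$, and set
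$$
r=G(U(0))-H,\qquad a_0=\frac1{1+e^{-\eta(r-1)}},\qquad \kappa=a_0\min\{\zeta,1/m\}.
$$
Give the crossing links capacity $1+\kappa$ and all other links capacity $m+1$. Take $1/\varepsilon\ge K+\max_eB_e$. Then $\Delta\in\mathcal K$ in every state.

We claim that the drift of $G$ is at least $\gamma$ on $\{G\ge r\}$. If some link is overloaded, this is Lemma A.2(i). Otherwise, averaging (C.1) over $s$ gives
$$
(\theta_j-1/m)\sum_sa_s\le\kappa\qquad\text{for all }j.
$$
Since $\max_sV_s\ge f\ge r-1$, we have $\sum_sa_s\ge a_0$. It follows that $\partial_{js}f\ge-\zeta$ and $\sum_j\theta_j^2\le\max_j\theta_j\le2/m$. Thus $\mathcal L_0f\ge2\gamma$ by (C.2), and Lemma A.2(ii) proves the claim.

By Lemma A.1, with probability at least $1-\delta$ we have $f(U(t))\ge r-1+\gamma t/2$ for all $t$. On this event, Lemma C.1 gives $\liminf V_s(t)/t\ge\gamma/2$ for every $s$. Hence $X_{\alpha_s^*}\le e^{-\eta V_s}$ vanishes exponentially fast.

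Finally, $C_0(x)=C_0(x^*)+\sum_\alpha\mu_\alpha x_\alpha$, and every detour has margin $1$. So $C_0(X(t))\to C_0(x^*)+m=\max C_0$. The minimum $C_0(x^*)$ is proportional to $B$, which can be as small as we like. ∎

*Proof of Theorem 2(b).* Choose $k$ with $\lambda(1-2/k)>1$. Take two sources of unit rate, each with an optimal path and $k$ detours. For each detour $\alpha$ of either source, and each pair of distinct detours $\beta,\beta'$ of the other source, create a link $e$. It lies on $\alpha$ and on all paths of the other source except $\beta$ and $\beta'$, so that
$$
w_e-w_e^*=x_\alpha-x_\beta-x_{\beta'} .
$$
These links are vertex-disjoint and form $\mathcal E_0$, with positive signs. Complete each path by private links, and choose positive slopes so that all margins equal $1$. Give one private link of each detour volatility $1$. Make all other volatilities so small that $\eta=\lambda\eta_c$ satisfies $\frac\eta2(1-2/k)>1$.

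The state that is uniform on the detours satisfies the inequalities defining $P$ strictly. For $x\in P$, averaging over the pairs $\beta,\beta'$ gives $x_\alpha\le2/k$ for every detour. By (A.2),
$$
\mathcal L_0F\ge\sum_{\alpha\text{ a detour}}x_\alpha\Big[\frac\eta2\Big(1-\frac2k\Big)-1\Big]>0\qquad\text{on }P\setminus\{x^*\}.
$$
Proposition A.3 now gives the trap. ∎

## Appendix D: Convergence at Every Temperature

Let $D(t)=\int_0^t\Delta\,dt'$. Almost surely,
$$
U(t)=t\pi^*+D(t)+o(t). \tag{D.1}
$$
Hence $X(t)\to x^*$ as soon as $\langle D(t),z_\alpha\rangle\ge-o(t)$ for every detour. The rate (3) then follows as in Appendix B.

*Proof of Theorem 3(a).* We have $w_e\le w_e^*$ on the optimal path of the source that has a choice, and $w_e\ge w_e^*$ elsewhere. So $\langle\Delta,z_\alpha\rangle\ge0$ at all times. ∎

*Proof of Theorem 3(b).* Let $b_e\ge0$ be the slope of $\pi_e$, and put $Q=\sum_{b_e>0}D_e^2/(2b_e)$. Since $D_e=0$ when $b_e=0$,
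$$
\dot Q=\langle D,w-w^*\rangle=\sum_\alpha X_\alpha\langle D,z_\alpha\rangle .
$$
Put $y_\alpha=\langle U,z_\alpha\rangle$. For large $t$, (D.1) gives $\langle D,z_\alpha\rangle\le y_\alpha$. Also $X_\alpha\le\varrho_se^{-\eta y_\alpha}$, so $X_\alpha y_\alpha\le\varrho_s/\eta$. Thus $\dot Q$ is eventually bounded above, and $D(t)=O(\sqrt t)$. ∎

Case (c) rests on an exchange lemma. Choose $c>0$ so that each $\alpha_s^*$ is the unique cheapest path of its source under every real price vector within $\ell^\infty$-distance $3c$ of $\pi^*$.

**Lemma D.1.** *Let $s$ have the two-link property. Let $d$ be supported on the congestible links, with $\pi^*+d\ge0$. Suppose that $\iota d_e=\|d\|_\infty>0$ for some link $e$ and sign $\iota$. Then every $\alpha\in\mathcal A_s$ with $\iota z_{\alpha e}=1$ satisfies*
$$
\langle\pi^*+d,z_\alpha\rangle\ge c+\min_{\beta\in\mathcal A_s}\langle\pi^*+d,z_\beta\rangle .
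$$

*Proof.* For $\xi\in(0,c)^{\mathcal E}$, consider the prices
$$
b(\tau)=\pi^*-\iota c\mathbf 1_e+\xi+\tau d,\qquad 0\le\tau\le1 .
$$
For almost every $\xi$, no two paths of $s$ tie at $\tau\in\{0,1\}$, and no three tie at any $\tau$. Indeed, three distinct $0/1$ vectors are affinely independent. A triple tie therefore confines $b(\tau)$ to a subspace of codimension two, and hence $\xi$ to an affine hyperplane.

Fix such a $\xi$. As $\tau$ increases, the cheapest path starts at $\alpha_s^*$ and changes finitely many times. At a change from $\beta$ to $\beta'$, these are the only two cheapest paths, and
$$
\langle d,z_{\beta'}-z_\beta\rangle<0 . \tag{D.2}
$$
By the choice of $c$, a change requires $\tau\|d\|_\infty>c$. At that point all coordinates of $b(\tau)$ are positive, because $\pi^*+\tau d\ge0$ and, if $\iota=1$, also $\tau d_e>c$. So $\beta$ and $\beta'$ are adjacent.

The inner product in (D.2) therefore has at most two nonzero terms, each of modulus at most $\|d\|_\infty$. Since it is negative, neither term equals $+\|d\|_\infty$. Hence $\iota z_{\beta'e}\le\iota z_{\beta e}$. It follows that the cheapest path $\beta$ at $\tau=1$ has $\iota z_{\beta e}\le0$.

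Letting $\xi\to0$ along a suitable sequence, we obtain a path $\beta$ that is cheapest for $\pi^*+d-\iota c\mathbf 1_e$ and has $\iota z_{\beta e}\le0$. Then
$$
\langle\pi^*+d,z_\alpha\rangle-c\ge\langle\pi^*+d,z_\beta\rangle-c\,\iota z_{\beta e}\ge\langle\pi^*+d,z_\beta\rangle. \qquad ∎
$$

*Proof of Theorem 3(c).* The vector $\pi^*+D(t)/t$ is a time average of prices, so it is nonnegative. Suppose that $\iota D_e(t)=\|D(t)\|_\infty>0$, and apply Lemma D.1 with $d=D(t)/t$. By (D.1), every path with $\iota z_{\alpha e}=1$ has a score that exceeds the lowest score of its source by at least $ct-o(t)$. For all large $t$, therefore,
$$
\iota(w_e-w_e^*)=\sum_\alpha X_\alpha\,\iota z_{\alpha e}\le e^{-\eta ct/2}\sum_s\varrho_s|\mathcal A_s| .
$$
The prices are nondecreasing and continuous at $w^*$. So $\iota\Delta_e\le o(1)$, uniformly over such pairs $(e,\iota)$.

For almost every $t$, the derivative of the Lipschitz function $\|D(t)\|_\infty$ is either $0$ or equal to $\iota\Delta_e$ for such a pair. Hence $D(t)=o(t)$. ∎

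## Appendix E: Necessity of the Structural Conditions

*Proof of Theorem 4(a).* There are $w_0,h>0$ such that $g$ is differentiable at $w_0$ and
$$
J=g(w_0+h)-g(w_0)-hg'(w_0)\ne0 .
$$
Otherwise $g$ would be affine on $[w_0,\infty)$ for almost every $w_0$, and hence on $\mathbb R_+$.

Take the grid network with $\varrho=h/m$, $k=m+\operatorname{sign}J$ and unit volatilities. Give each crossing link the price $g$ and a background load $w_0$, supplied by a source with a single path. Equations (C.1), (C.2) and Lemma C.1 remain valid. If the $m$ grid sources send all their traffic along one row, then for each $s$,
$$
\sum_j\Delta_{js}=S:=g(w_0+h)-g(w_0)-k\big[g(w_0+h/m)-g(w_0)\big].
$$
As $m\to\infty$, we have $S\to J$. Fix $m$ so large that $(1-m/k)S>0$, and choose the constant prices so that $\mu=(1-m/k)S/4$.

By (C.2), the drift of $\ell$ equals $3\mu$ at these $k$ states. By continuity, there is $\zeta\in(0,1)$ such that it is at least $2\mu$ whenever $\min_sa_s\ge1-\zeta$ and $\sum_j\theta_j^2\ge1-\zeta$. There is also a constant $b>0$ such that, in every state, the drift of $\ell$ is at least $-b$ and the drift of $f$ is at least $-b+\frac12\eta\bar\sigma^2(1-\sum_j\theta_j^2)$. Neither $\zeta$ nor $b$ depends on $\eta$.

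Choose $\nu\in(0,1)$ with $2\mu(1-\nu)-\nu b\ge\mu$, and take any $\eta$ with $\frac12\nu\eta\bar\sigma^2\zeta\ge b+\mu$. Set $G=(1-\nu)\ell+\nu f\le f$. Whether or not $\sum_j\theta_j^2\ge1-\zeta$, the drift of $G$ is at least $\mu$ as long as $\min_sa_s\ge1-\zeta$. This last condition has the form $\min_sV_s\ge r$.

By Lemmas A.1 and C.1, there is $H$ such that, from any initial condition and with probability at least $1/2$,
$$
M(t)>-H-\mu t/2\quad\text{and}\quad\Xi(t)\le H+\mu t/4\qquad\text{for all }t .
$$
Start in the nonempty open set where $G>r+2H+1$ and $\max_{s,s'}|V_s-V_{s'}|<1$. On the above event, Lemma C.1 gives $\min_sV_s(t)>r+\mu t/4$ up to and including the first time that $\min_sV_s=r$. That time is therefore infinite, and every column is abandoned. ∎

*Proof of Theorem 4(b).* Let $\alpha,\beta$ be the only two cheapest paths under a positive price vector $\xi$, and suppose that they differ in the congestible links $e_1,e_2,e_3$. After relabeling, we may assume $e_1,e_2\in\alpha\setminus\beta$. Put $\mathcal E_0=\{e_1,e_2,e_3\}$ and $\iota_1=\iota_2=1$.

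Add a second source with paths $\omega_0,\omega_1,\omega_2$, which use the following existing links:

| | $\iota_3$ | $\omega_0$ | $\omega_1$ | $\omega_2$ |
|---|---|---|---|---|
| if $e_3\in\beta$ | $+1$ | $e_3$ | $e_1$ | $e_2$ |
| if $e_3\in\alpha$ | $-1$ | none | $e_1,e_3$ | $e_2,e_3$ |

Each entry is a subset of a simple path, so it can be completed to a simple path by new private links. Any two of the new paths differ in exactly two congestible links. Give the first source rate $3$, the second source rate $2$, and all links unit volatility.

Extend $\xi$ positively to the new links so that the three new paths have equal length. Set $\pi^*=\Lambda\xi+b$. Here $b$ equals $1$ on one link of $\beta\setminus\alpha$, equals $2$ on one private link of each of $\omega_1,\omega_2$, and vanishes elsewhere. For large $\Lambda$, the pair $(\alpha,\omega_0)$ is a strict optimum. The margins $\mu_\beta=1$ and $\mu_{\omega_1},\mu_{\omega_2}\in\{1,2\}$ do not depend on $\Lambda$, while the margins of all other detours tend to infinity with $\Lambda$.

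*The reduced network.* Delete these other detours, and denote the resulting loads and divergence by $\tilde w$ and $\tilde F$. In both cases of the table, the quantities $\iota_i(\tilde w_{e_i}-w_{e_i}^*)$ are
$$
x_{\omega_1}-x_\beta,\qquad x_{\omega_2}-x_\beta,\qquad x_\beta-x_{\omega_1}-x_{\omega_2} .
$$
All three are negative when $x_\beta=3/2$ and $x_{\omega_1}=x_{\omega_2}=1$.

On $P$ we have $x_\beta\le2$, so $x_\alpha\ge1$. If an optimal path is empty at a point of $P$, it is therefore $\omega_0$, and then $1\le x_\beta\le2$. At such points, the contribution of the first source on $e_1$ in (A.2) gives $\mathcal L_0\tilde F\ge-6+\eta/3$. Fix $\eta>18$, and take $G,\gamma,\kappa,K,r$ from Proposition A.3.

The function $\tilde F$ is constant on lines parallel to $\xi$. So is $G$, because it is convex and bounded above on each such line. Hence $\mathcal L_0G$ does not depend on $\Lambda$, and the same $G,\gamma,\kappa,K,r$ serve for all $\Lambda$.

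*The full network.* Let $\phi(y)=\min\{\max\{y,0\},1\}$. Use the constant prices $\pi_e^*$ outside $\mathcal E_0$, and
$$
\pi_e(w)=\pi_e^*+\iota_eK\,\phi\big(\iota_e(w-w_e^*)/\kappa\big),\qquad e\in\mathcal E_0 .
$$
These prices are continuous and nondecreasing, and $\Delta\in\mathcal K$ always. Take $\Lambda$ so large that they are positive and that every deleted detour has margin at least $3K+1$. The score gap between such a detour and $\alpha$ then has drift at least $1$.

Consider initial conditions at which $G$ and all these gaps exceed a large constant. They form a nonempty open set, since translation along $\xi$ increases the gaps and leaves $G$ unchanged. From this set, with probability at least $3/4$, the deleted detours carry total traffic at most $\kappa$ at all times. In that case $\|w-\tilde w\|_\infty\le\kappa$. So, at all times, either $\|\Delta\|_\infty=K$ or $\iota_e(\tilde w_e-w_e^*)\le2\kappa$ on $\mathcal E_0$, which is (A.3).

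Intersect this event with the martingale event of Lemma A.1, taken with probability at least $3/4$. On the intersection, the stopping argument of that lemma gives $G(U(t))\to\infty$. Since $F\ge\tilde F\ge G-1$, the network has a trap. ∎
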